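# A SHORT PROOF OF THE CONVERGENCE OF MOMENTS IN THE ALMOST SURE CENTRAL LIMIT THEOREM FOR SCALAR STOCHASTIC APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Cénac's theorem on the convergence of moments in the almost sure central limit theorem (ASCLT) for stochastic approximation. The algorithm is real valued and converges almost surely to a stable zero. It has regularly varying gains subject to the usual stability condition, a small residual term, and a martingale difference noise with convergent conditional variance and bounded conditional moments of some order $m>2$. The moments of order at most $2p$ then converge whenever $2p<m$. The proof applies one second order Taylor formula first to a Lyapunov function and then to the monomials. Its only probabilistic tool is Chow's martingale convergence theorem. It also shows that all moments converge if the step is regularly varying with index $-\alpha$, where $\alpha>2/m$.

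## 1. Introduction

Consider the partial sums $S_n$ of independent and identically distributed (i.i.d.) centered random variables with variance $\sigma^2$. By the almost sure central limit theorem of Brosamler [6], Schatte [17] and Lacey and Philipp [10],

$$\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{S_k/\sqrt k}\Longrightarrow\mathcal N(0,\sigma^2)\quad\text{a.s.},$$

where $\Longrightarrow$ is weak convergence. Unbounded test functions were treated by Berkes *et al.* [4] and by Ibragimov and Lifshits [9]. For martingale transforms, the convergence of moments under conditional moment assumptions is due to Bercu [1], Bercu and Fort [3] and Bercu *et al.* [2].

This paper deals with the real valued algorithm

$$Z_{n+1}=Z_n+\gamma_n\left[h(Z_n)+R_{n+1}\right]+\sigma_n\varepsilon_{n+1},\tag{1.1}$$

which searches for a zero $z^*$ of $h$. The sequences $(Z_n)$, $(R_n)$ and $(\varepsilon_n)$ are adapted to a filtration $(\mathcal F_n)$. The gains $\gamma_n$ and $\sigma_n$ are positive, deterministic and tend to zero. Put

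$$v_n\stackrel{\text{def}}{=}\gamma_n\sigma_n^{-2},\qquad s_n\stackrel{\text{def}}{=}\sum_{k=1}^n\gamma_k,\qquad U_n\stackrel{\text{def}}{=}\sqrt{v_n}\,(Z_n-z^*).$$

Pelletier obtained the quadratic strong law [15] and the ASCLT [16] for $(U_n)$. Cénac [7, Theorem 2.2] then proved, under assumptions recalled in Section 2, that

$$M_n(j)\stackrel{\text{def}}{=}\frac1{s_n}\sum_{k=1}^n\gamma_kU_k^j\tag{1.2}$$

converges almost surely to the corresponding Gaussian moment for $j\le 2p$, provided the noise has bounded conditional moments of some order $m>2p$.

The proof in [7] is the only one we know in this generality. It rests on the estimate $U_n=\mathcal O(\sqrt{\log s_n})$, of iterated logarithm type, quoted from Mokkadem and Pelletier [13]. The powers of the error are expanded by the binomial formula, and the terms are estimated case by case in two inductions, one for the even moments and one for the odd moments.

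Our goal is a proof that needs no preliminary rate of convergence and no such case analysis. We fix a real $q>2p$ and compare every error term with the random quantity

$$T_n=\sum_{k=1}^n\gamma_k(1+U_k^2)^{q/2}+\max_{1\le k\le n}(1+U_k^2)^{q/2}.$$

Because $T_n$ includes the maximum, the martingale terms are $o(T_n)$ however large $(U_n)$ may be. Taylor's formula then gives

$$f(U_{n+1})=\sum_{k=1}^n\gamma_k\,\mathcal Lf(U_k)+o(T_n)\quad\text{a.s.}$$

for smooth $f$ of suitable growth, where $\mathcal L$ is an Ornstein–Uhlenbeck generator. The choice $f(x)=(1+x^2)^{q/2}$ shows that $T_n=\mathcal O(s_n)$. The choice $f(x)=x^j$ then gives the recurrence satisfied by the Gaussian moments.

Several ingredients come from earlier work. Telescoping the powers of the error to relate consecutive moments is the method of [1, 2, 7]. The use of the generator and of a Lyapunov function, together with Chow's theorem, comes from Lamberton and Pagès [12], who deduce the ASCLT from their study of Euler schemes with decreasing step; see also Pagès and Rey [14]. Those two papers treat Markov schemes, prove tightness, and identify the limit through the Echeverría–Weiss theorem. Here the recursion need not be Markov, and the moments are computed directly. Absorbing a martingale into the sum under study is classical in stochastic regression (Lai and Wei [11]) and is also done in [7]. Bounding a supremum and a time integral together is familiar from energy estimates for stochastic differential equations. Our contribution is the normalization by $T_n$, which lets a single formula provide both the a priori bound and the limit.

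Section 2 states the assumptions and the results, Section 3 illustrates them, and Section 4 contains the proof.

## 2. Assumptions and main results

The gains belong to the following class of regularly varying sequences, due to Galambos and Seneta (see [13]).

**Definition 2.1.** For $b\in\mathbb R$, a deterministic positive sequence $(u_n)$ belongs to $\mathcal{GS}(b)$ if $n(1-u_{n-1}/u_n)\to b$.

We work under five assumptions.

**(H1)** $Z_n\to z^*$ a.s.

**(H2)** For some $H<0$, $h(z)=H(z-z^*)+\mathcal O(|z-z^*|^2)$ near $z^*$.

**(H3)** $\mathbb E[\varepsilon_{n+1}|\mathcal F_n]=0$, and $\mathbb E[\varepsilon_{n+1}^2|\mathcal F_n]$ converges a.s. to a constant $\sigma^2$.

**(H4)** Almost surely, $R_n=r_n+\mathcal O(|Z_{n-1}-z^*|^2)$ with $r_n=o(v_n^{-1/2})$.

**(H5)** $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(\sigma_n)\in\mathcal{GS}(-\beta)$, where $0<\alpha\le1$ and $\alpha/2<\beta\le\alpha$. Moreover $n\gamma_n$ has a limit, possibly infinite, and

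$$\lim_{n\to\infty}n\gamma_n>-\frac{2\beta-\alpha}{2H}.$$

Set

$$\xi\stackrel{\text{def}}{=}\lim_{n\to\infty}\frac1{n\gamma_n},\qquad\lambda\stackrel{\text{def}}{=}-H-\xi\Big(\beta-\frac\alpha2\Big),\qquad\Sigma^2\stackrel{\text{def}}{=}\frac{\sigma^2}{2\lambda}=\frac{-\sigma^2}{2H+\xi(2\beta-\alpha)}.$$

By (H5), $\xi$ is finite, $\lambda>0$ and $s_n\to\infty$.

**Comments on the assumptions.** Assumptions (H1) to (H3) are those of [7], and the other two are weaker than their counterparts there. In (H4), [7] requires $r_n=o(v_n^{-1/2}(\log s_n)^{-b})$ for every $b\ge0$, whereas we only use $b=0$. In (H5), [7] requires $\alpha>\max\{1/2,2/a\}$. The number $a$ is not specified there; in the corresponding assumption of [13] it is the order $m$ of the conditional moment of the noise. Since we allow every $\alpha\in\,]0,1]$, all values of $a$ are covered.

**Theorem 2.2.** *Assume (H1) to (H5), and assume that for some real $m>2$,*

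$$\sup_{n}\mathbb E\left[|\varepsilon_{n+1}|^m\,\middle|\,\mathcal F_n\right]<\infty\quad a.s.\tag{2.1}$$

*Let $p\ge1$ be an integer. If either* (i) *$m>2p$ or* (ii) *$\alpha>2/m$, then*

$$\lim_{n\to\infty}\frac1{s_n}\sum_{k=1}^n\gamma_k\left[\sqrt{v_k}\,(Z_k-z^*)\right]^{2p}=\frac{\Sigma^{2p}(2p)!}{2^p\,p!}\quad a.s.,\tag{2.2}$$

$$\lim_{n\to\infty}\frac1{s_n}\sum_{k=1}^n\gamma_k\left[\sqrt{v_k}\,(Z_k-z^*)\right]^{2p-1}=0\quad a.s.\tag{2.3}$$

Case (i) contains Theorem 2.2 of [7]. Case (ii) places no restriction on $p$ and adds only a few lines to the proof. It has the following consequence.

**Corollary 2.3 (ASCLT).** *Assume (H1) to (H5), and (2.1) for some $m>2/\alpha$. Let $G=\mathcal N(0,\Sigma^2)$. Almost surely,*

$$G_n\stackrel{\text{def}}{=}\frac1{s_n}\sum_{k=1}^n\gamma_k\delta_{U_k}\Longrightarrow G,$$

*and $\int f\,\mathrm dG_n\to\int f\,\mathrm dG$ for every Borel function $f$ that is continuous $G$-almost everywhere and bounded in absolute value by a polynomial.*

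*Proof.* By case (ii), outside a single null set all moments of $G_n$ converge to those of $G$. A Gaussian law is determined by its moments, so $G_n\Longrightarrow G$ by the method of moments [5, Section 30]. The convergence of moments also gives $\sup_n\int f^2\,\mathrm dG_n<\infty$. The last claim follows from the mapping theorem and uniform integrability [5, Section 25]. ∎

**Remark 2.4.** Corollaries 2.4 and 2.5 of [7] reach these conclusions when (2.1) holds for every $m$. Here one exponent $m>2/\alpha$ is enough.

## 3. Examples of applications

We return to the Robbins–Monro procedures of [7, Section 3]. They are driven by an i.i.d. sample $(X_n)$ with its natural filtration, and they satisfy $R_n=0$ and $\sigma_n=\gamma_n$. Hence $\beta=\alpha$ and $U_n=(Z_n-z^*)/\sqrt{\gamma_n}$. As in [7], we assume (H1) and (H5).

### 3.1. Quantiles and translation parameter

Suppose that the distribution function $F$ of $X_1$ is of class $C^2$ near $z^*$, with $F(z^*)=\delta$ and $F'(z^*)>0$. The recursion

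$$Z_{n+1}=Z_n-\gamma_n\left(\mathbf 1_{\{X_{n+1}\le Z_n\}}-\delta\right)$$

has $h=\delta-F$ and a bounded noise, whose conditional variance $F(Z_n)(1-F(Z_n))$ tends to $\delta(1-\delta)$. Thus (2.2) and (2.3) hold for all $p$, with

$$\Sigma^2=\frac{\delta(1-\delta)}{2F'(z^*)-\alpha\xi}.$$

For a symmetric law, $\delta=1/2$ gives the estimator of the translation parameter.

### 3.2. Recursive estimation of the mean

Suppose that $X_1$ has mean $z^*$, variance $\sigma^2$ and a finite moment of order $m>2$. The recursion $Z_{n+1}=Z_n+\gamma_n(X_{n+1}-Z_n)$ has $H=-1$ and $\varepsilon_n=X_n-z^*$. Thus (2.2) and (2.3) hold for $2p<m$, with $\Sigma^2=\sigma^2/(2-\alpha\xi)$. If $\alpha>2/m$, they hold for all $p$, even when $\mathbb E[X_1^{2p}]=\infty$.

## 4. Proof of Theorem 2.2

All relations involving $o$ and $\mathcal O$ hold almost surely, with constants that may be random. We use two textbook results.

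* **Chow's theorem** [8, Theorem 2.17]. *Let $1\le\kappa\le2$. If $(D_n)$ is adapted, $\mathbb E[D_{n+1}|\mathcal F_n]=0$ and $\sum_n\mathbb E[|D_{n+1}|^\kappa|\mathcal F_n]<\infty$ a.s., then $\sum_nD_n$ converges a.s.*
* **Kronecker's lemma.** *If $0<t_n\uparrow\infty$ and $\sum_na_n/t_n$ converges, then $\sum_{k\le n}a_k=o(t_n)$.*

In Chow's theorem the $D_n$ need not be integrable. Indeed, multiplying $D_{n+1}$ by the indicator of $\{\mathbb E[|D_{n+1}|^\kappa|\mathcal F_n]\le1\}$ makes it integrable and changes only finitely many terms.

### 4.1. Normalization

Put $y(x)\stackrel{\text{def}}{=}\sqrt{1+x^2}$ and $Y_n\stackrel{\text{def}}{=}y(U_n)$. Since $1/n=(\xi+o(1))\gamma_n$, assumption (H5) gives

$$\rho_n\stackrel{\text{def}}{=}\sqrt{\frac{v_{n+1}}{v_n}}=1+\frac{\beta-\alpha/2+o(1)}{n}=1+\xi\Big(\beta-\frac\alpha2\Big)\gamma_n+o(\gamma_n).$$

By (H1), (H2) and (H4), $\sqrt{v_n}\,[h(Z_n)+R_{n+1}]=HU_n+o(Y_n)$. Hence (1.1) reads

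$$U_{n+1}=\rho_n\left[(1+H\gamma_n)U_n+\sqrt{\gamma_n}\,\varepsilon_{n+1}+o(\gamma_nY_n)\right].$$

With $e_{n+1}\stackrel{\text{def}}{=}\rho_n\varepsilon_{n+1}$, this becomes

$$\Delta_n\stackrel{\text{def}}{=}U_{n+1}-U_n=-\lambda\gamma_nU_n+\sqrt{\gamma_n}\,e_{n+1}+o(\gamma_nY_n).\tag{4.1}$$

As $\rho_n$ is deterministic and tends to $1$, the sequence $(e_n)$ also satisfies (H3) and (2.1).

Fix a real $q>2p$, with $q<m$ in case (i) and $q\ge m$ in case (ii). In particular $q>2$. Define

$$A_n\stackrel{\text{def}}{=}\sum_{k=1}^n\gamma_kY_k^q,\qquad T_n\stackrel{\text{def}}{=}A_n+\max_{1\le k\le n}Y_k^q.$$

The sequence $(T_n)$ is adapted and nondecreasing, and $T_n\ge A_n\ge s_n\to\infty$.

Call a sequence $(a_k)$ *negligible* if $\sum_{k=1}^na_k=o(T_n)$. If $b_k\ge0$ has partial sums $\mathcal O(T_n)$, then every sequence that is $o(b_k)$ is negligible. This applies in particular to $b_k=\gamma_kY_k^q$.

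**Lemma 4.1.** *Let $1<\kappa\le2$. Let $(c_k)$ and $(\zeta_k)$ be adapted, with $c_k=\mathcal O(\gamma_k^{1/\kappa}Y_k^{q-1})$ and $\sup_k\mathbb E[|\zeta_{k+1}|^\kappa|\mathcal F_k]<\infty$ a.s. Then $c_k\left(\zeta_{k+1}-\mathbb E[\zeta_{k+1}|\mathcal F_k]\right)$ is negligible.*

*Proof.* From $1\le Y_k\le T_k^{1/q}$ we get

$$Y_k^{\kappa(q-1)}\le Y_k^q\,Y_k^{(\kappa-1)(q-1)}\le Y_k^q\,T_k^{(\kappa-1)(1-1/q)}.$$

With $\theta=1+(\kappa-1)/q>1$, it follows that

$$\left|\frac{c_k}{T_k}\right|^\kappa=\mathcal O\left(\frac{\gamma_kY_k^q}{T_k^\theta}\right)=\mathcal O\left(\frac{A_k-A_{k-1}}{A_k^\theta}\right).$$

This is summable, by comparison with $\int_{A_1}^\infty t^{-\theta}\,\mathrm dt$. By Chow's theorem, $\sum_kc_kT_k^{-1}(\zeta_{k+1}-\mathbb E[\zeta_{k+1}|\mathcal F_k])$ converges a.s. Kronecker's lemma concludes. ∎

### 4.2. A discrete Itô formula

Define

$$\mathcal Lf(x)\stackrel{\text{def}}{=}-\lambda xf'(x)+\frac{\sigma^2}2f''(x).$$

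**Lemma 4.2.** *Let $f\in C^3(\mathbb R)$ be such that $f^{(i)}/y^{q-i}$ is bounded for $i=0,1,2,3$. Then*

$$f(U_{n+1})=\sum_{k=1}^n\gamma_k\,\mathcal Lf(U_k)+o(T_n)\quad a.s.\tag{4.2}$$

*Proof.* Let $Q(x,d)=f(x+d)-f(x)-f'(x)d-\frac12f''(x)d^2$. Then

$$f(U_{k+1})-f(U_k)-\gamma_k\mathcal Lf(U_k)=f'(U_k)(\Delta_k+\lambda\gamma_kU_k)+\tfrac12f''(U_k)(\Delta_k^2-\sigma^2\gamma_k)+Q(U_k,\Delta_k).$$

Since $f(U_1)=o(T_n)$, it suffices to show that the three terms on the right are negligible.

*First order term.* By (4.1), it equals $\sqrt{\gamma_k}f'(U_k)e_{k+1}+o(\gamma_kY_k^q)$. This is negligible by Lemma 4.1 with $\kappa=2$.

*Second order term.* Let $(g_k)$ be adapted, with $g_k=\mathcal O(Y_k^{q-2})$. Apply Lemma 4.1 with $c_k=\gamma_kg_k$, $\zeta_k=e_k^2$ and $\kappa=\min\{2,m/2\}$. Together with (H3), it shows that $\gamma_kg_k(e_{k+1}^2-\sigma^2)$ is negligible. The particular choice $g_k=Y_k^{q-2}$ shows that

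$$b_k\stackrel{\text{def}}{=}\gamma_kY_k^{q-2}\left(Y_k^2+e_{k+1}^2\right)$$

has partial sums $\mathcal O(T_n)$. By (4.1), $\Delta_k=\sqrt{\gamma_k}\,e_{k+1}+\mathcal O(\gamma_kY_k)$. So $g_k(\Delta_k^2-\gamma_ke_{k+1}^2)=\mathcal O(\sqrt{\gamma_k}\,b_k)$, which is also negligible. Therefore

$$\sum_{k=1}^ng_k\left(\Delta_k^2-\sigma^2\gamma_k\right)=o(T_n).\tag{4.3}$$

Taking $g_k=f''(U_k)$ settles the second order term.

*Remainder.* For $0<\eta\le1/2$ and all real $x$ and $d$,

$$|Q(x,d)|\le C\eta\,y(x)^{q-2}d^2+C_\eta|d|^q,\tag{4.4}$$

where $C$ does not depend on $\eta$. To see this, note that $y$ is $1$-Lipschitz. If $|d|\le\eta y(x)$, then $y$ stays between $y(x)/2$ and $3y(x)/2$ on the segment from $x$ to $x+d$, and Taylor's formula gives $|Q(x,d)|\le Cy(x)^{q-3}|d|^3$. If $|d|>\eta y(x)$, then $y(x)$ and $y(x+d)$ are at most $(1+1/\eta)|d|$, so each of the four terms of $Q(x,d)$ is bounded by a multiple of $|d|^q$. This proves (4.4).

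Next, $|\Delta_k|^q$ is negligible. Since $|\Delta_k|^q=\mathcal O(\gamma_k^{q/2}|e_{k+1}|^q)+o(\gamma_kY_k^q)$, we only have to consider $\gamma_k^{q/2}|e_{k+1}|^q$.

* In case (i), apply Lemma 4.1 with $c_k=\gamma_k^{q/2}$, $\zeta_k=|e_k|^q$ and $\kappa=\min\{2,m/q\}$, and observe that $\gamma_k^{q/2}\,\mathbb E[|e_{k+1}|^q|\mathcal F_k]=o(\gamma_k)$.
* In case (ii), $\sum_k\gamma_k^{m/2}<\infty$ by Raabe's test, because $\alpha m/2>1$. Chow's theorem with $\kappa=1$, applied after conditional centering, gives $\sum_k|\sqrt{\gamma_k}\,e_{k+1}|^m<\infty$ a.s. The series with exponent $q\ge m$ then converges too.

Now sum (4.4) and use (4.3) with $g_k=Y_k^{q-2}$. Since $\sum_{k\le n}\gamma_kY_k^{q-2}\le T_n$, we obtain

$$\limsup_{n\to\infty}\frac1{T_n}\sum_{k=1}^n|Q(U_k,\Delta_k)|\le C\eta\sigma^2\quad\text{a.s.}$$

Letting $\eta\to0$ completes the proof. ∎

### 4.3. Even and odd moments

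We first apply Lemma 4.2 to $f=y^q$, whose derivatives satisfy the required bounds. Here $xf'(x)=q\,y(x)^q-q\,y(x)^{q-2}$ and $f''/y^{q-2}$ is bounded. Since $q>1$, there is a constant $K>0$ such that $\mathcal Lf\le K-\lambda y^q$. Thus (4.2) gives

$$Y_{n+1}^q+\lambda A_n\le Ks_n+o(T_n).$$

Both terms on the left are nonnegative, so each satisfies this bound. As $(s_n)$ and $(T_n)$ are nondecreasing and $T_n\to\infty$, we also have $\max_{k\le n}Y_k^q\le Ks_n+o(T_n)$. Hence $T_n\le K(1+1/\lambda)s_n+o(T_n)$, and so

$$T_n=\mathcal O(s_n)\quad\text{a.s.}\tag{4.5}$$

We now apply Lemma 4.2 to $f(x)=x^j$ for $1\le j\le2p$, which is allowed because $j<q$. By (4.5), the error term in (4.2) is $o(s_n)$. So is the left-hand side, since $|U_{n+1}|^j\le T_{n+1}^{j/q}$ and $s_{n+1}\sim s_n$. Moreover $\mathcal Lf(x)=-\lambda x$ for $j=1$, and

$$\mathcal Lf(x)=-\lambda j\left[x^j-(j-1)\Sigma^2x^{j-2}\right]\quad\text{for }j\ge2.$$

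Dividing (4.2) by $\lambda js_n$, we find that the moments (1.2) satisfy, almost surely,

$$M_n(0)=1,\qquad M_n(1)=o(1),\qquad M_n(j)=(j-1)\Sigma^2M_n(j-2)+o(1)\quad(2\le j\le2p).$$

Therefore $M_n(2p-1)\to0$ and

$$M_n(2p)\longrightarrow1\cdot3\cdots(2p-1)\,\Sigma^{2p}=\frac{\Sigma^{2p}(2p)!}{2^p\,p!}\quad\text{a.s.}$$

This proves (2.2) and (2.3). ∎
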